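# ON THE NUMBER OF STEPS OF THE EXACT LINE SEARCH METHOD FOR ALGEBRAIC RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a continuous algebraic Riccati equation $XDX-XA-A^TX-C=0$ with $D\ge0$ and a stabilizing solution. We ask how many steps the exact line search method of Benner and Byers needs to reach a fixed small tolerance from initial guesses with bounded residual and stability margin at least $\delta$. Let $r$ be the dimension of the controllable subspace. Suppose that $D$ is singular, $AD$ is not symmetric, and the bound on the residual is large enough. Apart from one explicit single-input family, the worst-case number of steps then has exact order $\delta^{2-2r}$. No choice of step sizes in $[0,2]$ that keeps the Frobenius norm of the residual nonincreasing improves this order, whereas Newton's method without line search needs only $O(\log(1/\delta))$ steps. We also show that a lower limit on the first $r$ step sizes, which lets the residual grow by an arbitrarily small prescribed percentage, makes the number of steps bounded independently of $\delta$.

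**Key words.** continuous algebraic Riccati equations, Newton's method, line search, stagnation, stability margin, iteration complexity

**AMS subject classifications.** 15A24, 65F45, 65H10, 93B40

## 1. Introduction.

We study the continuous algebraic Riccati equation (CARE)

$$\mathcal R(X)=XDX-XA-A^TX-C=0, \tag{1.1}$$

where $A,C,D$ are real $n\times n$ matrices, $C$ is symmetric, and $D$ is symmetric, positive semidefinite and nonzero.

For symmetric $X$ put $A_X=A-DX$ and $\delta(X)=-\max\{\operatorname{Re}\lambda:\lambda\in\sigma(A_X)\}$. We call $\delta(X)$ the margin of $X$, and write $\Omega$ for the set of stabilizing matrices, that is, those with positive margin. *We assume throughout that (1.1) has a solution $X_+\in\Omega$.* In particular, $(A,D)$ is stabilizable. The dimension of the controllable subspace $\operatorname{Im}(D\ AD\ \cdots\ A^{n-1}D)$ is denoted by $r$. We use the spectral norm $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the trace inner product $\langle\cdot,\cdot\rangle$.

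For symmetric $X$ and $W$,

$$\mathcal R(X+W)=\mathcal R(X)-A_X^TW-WA_X+WDW. \tag{1.2}$$

The Newton direction $N=N(X)$ at $X\in\Omega$ is the solution of $A_X^TN+NA_X=\mathcal R(X)$. With $V=V(X)=NDN$ we have

$$\mathcal R(X+tN)=(1-t)\mathcal R(X)+t^2V. \tag{1.3}$$

**ALGORITHM 1.1.** Newton's method with step sizes

1. *Take $X_0\in\Omega$.*
2. *For $k=0,1,\dots$, compute $N_k=N(X_k)$, select $t_k\in[0,2]$, and set $X_{k+1}=X_k+t_kN_k$.*

We write $R_k=\mathcal R(X_k)$, $V_k=V(X_k)$ and $\rho_k=\|R_k\|_F$. Newton's method takes $t_k=1$. The exact line search method of Benner and Byers [1] takes a $t_k$ that minimizes $\rho_{k+1}$. A step size rule is called *monotone* if $\rho_{k+1}\le\rho_k$ for all $k$. The exact line search and the Armijo rule are examples.

The following results are known (see [11], [12] for (a), and [1], [7] for (b)).

**THEOREM 1.2.** (a) *For Newton's method, $X_1\ge X_2\ge\cdots\ge X_+$, and $X_k\to X_+$ quadratically.*

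(b) *For the exact line search method, $X_k\to X_+$ quadratically if the $t_k$ are bounded away from zero.*

Benner and Byers proved (b) for controllable pairs. Guo and Laub [7] extended it to stabilizable pairs by showing that the sets

$$\Omega_\beta=\{X\in\Omega:\|\mathcal R(X)\|_F\le\beta\}$$

are bounded. For large $\beta$ these sets are not closed, since they contain matrices of arbitrarily small margin. At such matrices the Newton step is very long, as in the example of Kenney, Laub and Wette [10], and this is a main reason for using a line search. It is therefore natural to ask whether the exact line search method converges uniformly on $\Omega_\beta$, and if not, what a small initial margin costs.

Fix a tolerance $\epsilon\in(0,1]$. For a given method, let $\nu(X_0)$ be the first $k$ with $\rho_k\le\epsilon$, and put

$$\bar\nu(\delta)=\sup\{\nu(X_0):X_0\in\Omega_\beta,\ \delta(X_0)\ge\delta\},\qquad 0<\delta\le\tfrac12 .$$

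If the step sizes are not unique, the supremum also runs over their choices. We call $(A,D)$ *exceptional* if it is controllable, $D$ has rank one, and the compression of $A$ to $\ker D$ is nilpotent.

Suppose that $D$ is singular, $(A,D)$ is not exceptional, and $\beta$ is large enough. We show in Theorem 3.7 that, as $\delta\to0$, the exact line search method has $\bar\nu(\delta)=\Theta(\delta^{2-2r})$, unless $AD$ is symmetric, in which case $\bar\nu(\delta)=\Theta(\log(1/\delta))$. This holds for every $C$ allowed by our standing assumption, and the lower bounds hold for every monotone rule.

In section 4 we prove, with no restriction on $(A,D)$ or $\beta$, that Newton's method has $\bar\nu(\delta)=O(\log(1/\delta))$. Thus the line search can be exponentially slower than the method it modifies. We then give a small change in the first $r$ line searches for which $\bar\nu(\delta)=O(1)$.

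*Remark* 1.1. Stagnation of the line search is known in practice, and implementations respond to it with a full Newton step (see [14]). For general nonlinear equations, it is also known that residual monotonicity can force short steps when the Jacobian is ill conditioned [5], and nonmonotone line searches go back to [6]. For the CARE, the inexact line search theory in [2], [3] assumes, or gives sufficient conditions for, step sizes bounded away from zero; see [13] for further developments. We know of no earlier determination of the number of steps in terms of the initial margin.

## 2. Bounding the number of steps.

We write $f\lesssim g$ if $f\le cg$, and $f\asymp g$ if also $g\lesssim f$. The constants may depend on $A,C,D,\beta,\epsilon$, but not on the iterates or on $\delta$. Two published lemmas will be used repeatedly.

**LEMMA 2.1** (see [1], [7]). *If $X\in\Omega$ and $0\le t\le2$, then $X+tN(X)\in\Omega$.*

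**LEMMA 2.2** (see [7, Lemma 2.3]). *Each set $\Omega_\beta$ is bounded.*

Write $D=BB^T$, where $B\in\mathbb R^{n\times p}$ has rank $p$. For real $\omega$, let $\mathcal P_\omega$ be the nonempty compact set of complex pairs $(x,w)$ with $\|x\|=1$ and $(i\omega I-A)x=Bw$. Given such a pair and a symmetric $X$, put $u=w+B^TXx$ and $q(X)=\|u\|^2$. Then $(i\omega I-A_X)x=Bu$. Expanding the square gives $q(X)=\|w\|^2+x^*(C+\mathcal R(X))x$, so that

$$q(X)=q(X_+)+x^*\mathcal R(X)x. \tag{2.1}$$

This is a form of Kalman's return difference identity [9].

For $X\in\Omega$ let $G_X(\omega)=(i\omega I-A_X)^{-1}B$ and

$$\mu(X,\omega)=\min_{\mathcal P_\omega}q(X)=\|G_X(\omega)\|^{-2}.$$

The number $\mu_+=\inf_\omega\mu(X_+,\omega)$ is positive. Since $\mathcal P_\omega$ does not depend on $X$, (2.1) gives

$$|\mu(X,\omega)-\mu(Y,\omega)|\le\|\mathcal R(X)-\mathcal R(Y)\|. \tag{2.2}$$

The number of steps will be measured by the quantity $J$ defined by

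$$h(X,s)=\int_{-\infty}^{\infty}\frac{d\omega}{\mu(X,\omega)+s},\qquad J(X)=\int_0^1h(X,s)^2\,ds .$$

We abbreviate $h(X,0)$ to $h(X)$.

**LEMMA 2.3.** *Let $X\in\Omega_\beta$, $N=N(X)$, $0\le s\le1$ and $\omega\in\mathbb R$. Then*

(a) *$h(X)\asymp1+\|N\|\gtrsim1/\delta(X)$ and $\|N\|\lesssim\|\mathcal R(X)\|\,h(X)$, and $N\ge-cI$ for a constant $c$;*

(b) *$h(X,s)\gtrsim1$, $\ h(X,s)^{-2}\lesssim\mu(X,\omega)+s$, and $h(X,1)\lesssim1$.*

*Proof.* Let $P=\int_0^\infty e^{tA_X^T}e^{tA_X}dt$, so that $A_X^TP+PA_X=-I$. Since $A_X$ is bounded by Lemma 2.2, $P$ is bounded below by a fixed positive multiple of $I$. Testing $P$ on an eigenvector of $A_X$ gives $\|P\|\ge1/(2\delta(X))$. By Plancherel's theorem,

$$\operatorname{tr}(DP)=\frac1{2\pi}\int\|G_X(\omega)\|_F^2\,d\omega\asymp h(X).$$

With $E=X-X_+$ we have $A_{X_+}^TP+PA_{X_+}=-I+EDP+PDE$. Hence

$$\|P\|\lesssim1+\|DP\|\lesssim1+\big(\|P\|\operatorname{tr}(DP)\big)^{1/2},$$

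and it follows that $\|P\|\asymp h(X)\gtrsim1$. The integral formula for $N$ gives $\|N\|\le\|\mathcal R(X)\|\|P\|$.

Let $P_+$ be the matrix $P$ for $X_+$. By (1.2), we can fix $\eta>0$ so small that $Y=X_+-2\eta P_+$ satisfies $\mathcal R(Y)\le-\eta I$. For $Z=X+N-Y$, (1.2) gives

$$A_X^TZ+ZA_X=\mathcal R(Y)-(X-Y)D(X-Y)\le-\eta I .$$

Thus $Z\ge\eta P$, and so $N\ge\eta P-cI$. This proves (a).

For a pair in $\mathcal P_\omega$ we have $1=2\operatorname{Re}(x^*PBu)\le2\|PB\|\|u\|$. This proves the first two claims of (b) for $s=0$. For $s>0$, the equation $WDW-WA_X-A_X^TW=sI$ has a symmetric solution with $A_X-DW$ stable (see [12]). Then $X+W\in\Omega_{\beta+\sqrt n}$ and $\mathcal R(X+W)=\mathcal R(X)+sI$. By (2.1), $\mu(X+W,\omega)=\mu(X,\omega)+s$, and we apply the case $s=0$ to $X+W$. Finally, (2.2) gives $\mu(X_+,\omega)\le(1+\beta)(\mu(X,\omega)+1)$, so $h(X,1)\le(1+\beta)h(X_+)$. □

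The next lemma measures progress by the sum of the step sizes. Its proof compares the iteration, at each frequency, with the scalar Newton iteration for a square root. This is in the spirit of Wilson's method for spectral factorization [15].

**LEMMA 2.4.** *Suppose that all iterates of Algorithm 1.1 lie in $\Omega_\beta$, and let $s_k=\min\{1,t_0+\dots+t_{k-1}\}$. Then $\mu(X_k,\omega)\gtrsim\mu(X_0,\omega)+s_k$. Consequently, $h(X_k)\lesssim h(X_0,s_k)$.*

*Proof.* Fix $(x,w)\in\mathcal P_\omega$, and put $u_k=w+B^TX_kx$, $q_+=q(X_+)\ge\mu_+$ and $a_k=\|u_k\|^2/q_+>0$. By (2.1), $a_k\le\kappa:=2+\beta/\mu_+$.

Let $z=B^TN_kx$. Comparing the coefficients of $t$ in $q(X_k+tN_k)=\|u_k+tz\|^2$, by means of (1.3) and (2.1), we find $2\operatorname{Re}(u_k^*z)=q_+(1-a_k)$. Since $u_{k+1}=u_k+t_kz$, the Cauchy–Schwarz inequality gives

$$\sqrt{a_ka_{k+1}}\ \ge\ a_k+\frac{t_k}2(1-a_k).$$

The right side lies between $a_k$ and $1$. Therefore $a_{k+1}\ge a_k+t_k/4$ if $a_k\le1/2$, and $a_{k+1}\ge1/\kappa$ otherwise. By induction,

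$$a_k\ge\min\Big\{\frac1\kappa,\ a_0+\frac{s_k}4\Big\}\ge\frac{a_0+s_k/4}{\kappa(\kappa+1)} .$$

Multiply by $q_+$, use $q_+\ge\mu_+$, and minimize over $\mathcal P_\omega$. □

**THEOREM 2.5.** *For the exact line search method, $\nu(X_0)\lesssim J(X_0)$ for all $X_0\in\Omega_\beta$.*

*Proof.* Write $h_0(s)=h(X_0,s)$. Suppose that $\rho_k>0$, and let $\tau_k=\min\{1,\rho_k/(2\|V_k\|_F)\}$, with $\tau_k=1$ if $V_k=0$. Trying $t=\tau_k$ in (1.3), as in [2], gives

$$\rho_{k+1}\le(1-\tau_k/2)\rho_k. \tag{2.3}$$

If $t_k\le\tau_k$, then (1.3) also gives $\rho_{k+1}\ge(1-3t_k/2)\rho_k$. Hence $t_k\ge\tau_k/3$ in every case. By Lemmas 2.3 and 2.4,

$$\|V_k\|_F\lesssim\rho_k^2\,h_0(s_k)^2. \tag{2.4}$$

Since $h_0(s_k)\gtrsim1$, there is a constant $c_1>0$ with $t_k\ge\Delta_k:=c_1h_0(s_k)^{-2}$.

Lemma 2.3(b) gives $\Delta_k\lesssim\mu(X_0,\omega)+s_k$ for all $\omega$. So $h_0(s)\gtrsim h_0(s_k)$ for $s_k\le s\le s_k+\Delta_k$. As long as $s_{k+1}<1$, it follows that

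$$\int_{s_k}^{s_{k+1}}h_0(s)^2\,ds\gtrsim\Delta_k\,h_0(s_k)^2=c_1 .$$

Thus $s_k=1$ or $\rho_k=0$ after $O(1+J(X_0))$ steps.

Once $s_k=1$, (2.4) and Lemma 2.3(b) give $\|V_k\|_F\lesssim\rho_k^2$. Then $\tau_k\gtrsim1$, and trying $t=1$ shows that $\rho_{k+1}\lesssim\rho_k^2$. By (2.3), a bounded number of further steps gives $\rho_k\le\epsilon$. It remains to note that $J(X_0)\gtrsim1$ by Lemma 2.3(b). □

*Remark* 2.1. No lower bound on $t_k$ was assumed. The tolerance enters only in the last, quadratically convergent phase, where it contributes an additive term $O(\log\log(1/\epsilon))$ as $\epsilon\to0$.

Put $\varphi_1(\delta)=\log(1/\delta)$, and $\varphi_m(\delta)=\delta^{2-2m}$ for $m\ge2$. After an orthogonal change of basis, which affects none of our quantities, we have the Kalman form

$$A=\begin{pmatrix}A_1&A_3\\0&A_2\end{pmatrix},\qquad D=\begin{pmatrix}D_1&0\\0&0\end{pmatrix},\qquad X=\begin{pmatrix}X^{(1)}&X^{(3)}\\X^{(3)T}&X^{(2)}\end{pmatrix}. \tag{2.5}$$

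Here $(A_1,D_1)$ is a controllable pair of order $r$, and $A_2$ is stable. If $AD$ is symmetric, then $\operatorname{Im}D$ is $A$-invariant, and so $D_1>0$. If $AD$ is not symmetric, then $r\ge2$.

**LEMMA 2.6.** *Let $m=1$ if $AD$ is symmetric, and $m=r$ otherwise. If $X\in\Omega_\beta$ and $\delta(X)\ge\delta$, where $0<\delta\le1/2$, then $h(X)\lesssim\delta^{1-2m}$ and $J(X)\lesssim\varphi_m(\delta)$.*

*Proof.* Let $K=A_1-D_1X^{(1)}$, and let $d$ be the distance from $i\omega$ to $\sigma(K)$. Then $\|G_X(\omega)\|\lesssim\|(i\omega I-K)^{-1}\|$. Since $K$ is bounded, its Schur form shows that the last norm is $O(d^{-1}+d^{-r})$. If $AD$ is symmetric, then $D_1^{-1/2}KD_1^{1/2}$ is symmetric, and the norm is $O(d^{-1})$. In both cases $\mu(X,\omega)\gtrsim\min\{d^2,d^{2m}\}$.

For the nearest eigenvalue $\lambda$ we have $d^2\ge\delta^2+\xi^2$, where $\xi=\omega-\operatorname{Im}\lambda$. Summing over the eigenvalues, we get for $0\le s\le1$

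$$h(X,s)\lesssim\int_{|\xi|\le1}\frac{d\xi}{s+\delta^{2m}+\xi^{2m}}+\int_{|\xi|>1}\frac{d\xi}{\xi^2}\lesssim(s+\delta^{2m})^{-1+1/(2m)} .$$

Both assertions follow. □

## 3. Attaining the bound.

We call a symmetric matrix $X$ *marginal* if $\delta(X)=0$. Let $\iota(X)$ be the number of eigenvalues of $A_X$ on the imaginary axis, counted with multiplicity. By (2.5), $\iota(X)\le r$. We shall use the fact that

$$A_X^Ty=\lambda y,\quad y\ne0,\quad\operatorname{Re}\lambda\ge0\qquad\Longrightarrow\qquad Dy\ne0, \tag{3.1}$$

which holds because $Dy=0$ would give $A_{X_+}^Ty=\lambda y$.

The first lemma is classical (see [12]). We include its short proof.

**LEMMA 3.1.** *If $\delta(X)\ge0$, $\delta(Y)\ge0$ and $\mathcal R(X)=\mathcal R(Y)$, then $X=Y$.*

*Proof.* For $E=Y-X$, (1.2) gives $A_X^TE+EA_Y=0$. Thus $\operatorname{Im}E$ is invariant under $A_X^T$, and $\ker E$ is invariant under $A_Y$. If $E\ne0$, choose $y=Ex\ne0$ with $A_X^Ty=\lambda y$. Then $E(A_Y+\lambda I)x=0$, so $-\lambda\in\sigma(A_Y)$. Hence $\operatorname{Re}\lambda=0$. Now $y^*Dy=x^*(A_X^TE+EA_X)x=2(\operatorname{Re}\lambda)x^*Ex=0$, contrary to (3.1). □

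**LEMMA 3.2.** *Let $Y_j\in\Omega$ converge to a marginal matrix $X_*$, and put $A_*=A_{X_*}$. Then $\|N(Y_j)\|\to\infty$. Every limit point $M$ of $N(Y_j)/\|N(Y_j)\|$ has the following properties.*

(a) *$M\ge0$, $\|M\|=1$, and $A_*^T$ maps $\operatorname{Im}M$ into itself and is skew-adjoint there for some inner product.*

(b) *$\iota(X_*+\alpha M)=\iota(X_*)-\operatorname{rank}M$ for every $\alpha>0$.*

*Proof.* Lemma 2.3(a) gives $\|N(Y_j)\|\to\infty$ and $M\ge0$. Passing to the limit in the equation for $N(Y_j)$, we get $A_*^TM+MA_*=0$. This proves (a), with the inner product $(Mx,Mx')\mapsto x^TMx'$.

The matrices $A_*^T$ and $A_*^T-\alpha MD$ both leave $\operatorname{Im}M$ invariant, and they induce the same map on the quotient. On $\operatorname{Im}M$, the first has only imaginary eigenvalues. Suppose that $(A_*^T-\alpha MD)y=\lambda y$ with $y=Mx\ne0$. Multiplying by $x^*$ and taking real parts, we get $(\operatorname{Re}\lambda)\,x^*Mx=-\alpha\,y^*Dy$. Since $x^*Mx>0$, (3.1) forces $\operatorname{Re}\lambda<0$. This proves (b). □

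A marginal matrix $X_*$ will be called a *trap of order $m$* if

- zero is the only imaginary eigenvalue of $A_*=A_{X_*}$, and it has a single Jordan block, of size $m$;
- $v^TR_*v>0$, where $R_*=\mathcal R(X_*)$ and $v$ is a unit vector with $A_*^Tv=0$.

In the next two statements the constants may also depend on $X_*$.

**THEOREM 3.3.** *Let $X_*$ be a trap, and let $\epsilon\le\|R_*\|_F/2$. For all $X_0\in\Omega$ sufficiently close to $X_*$, every monotone rule has $\nu(X_0)\gtrsim J(X_0)$. In particular, the exact line search method has $\nu(X_0)\asymp J(X_0)$ for these $X_0$.*

*Proof.* We claim that there is an $\eta\in(0,1]$, with $4\eta<\|R_*\|_F$, such that

$$X\in\Omega,\quad\|\mathcal R(X)-R_*\|_F\le2\eta\qquad\Longrightarrow\qquad\langle\mathcal R(X),V(X)\rangle\ge\eta\,h(X)^2. \tag{3.2}$$

Indeed, let $Y_j\in\Omega$ and $\mathcal R(Y_j)\to R_*$. By Lemmas 2.2 and 3.1, $Y_j\to X_*$. In Lemma 3.2(a), the restriction of $A_*^T$ to $\operatorname{Im}M$ is skew-adjoint and has no nonzero eigenvalue, so it vanishes. Hence $M=vv^T$, and

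$$\frac{\langle\mathcal R(Y_j),V(Y_j)\rangle}{\|N(Y_j)\|^2}\to(v^TDv)(v^TR_*v).$$

The limit is positive by (3.1). Since $\|N(Y_j)\|\asymp h(Y_j)$ for large $j$, the claim follows.

Now let $\|R_0-R_*\|_F\le\eta$. Put $h_0(s)=h(X_0,s)$ and $\sigma_k=\sum_{j<k}\|R_{j+1}-R_j\|_F$. Suppose that $\sigma_k\le\eta$. Then (3.2) applies to $X_k$, and $\rho_k>\|R_*\|_F/2\ge\epsilon$. Monotonicity and (1.3) give

$$\rho_k^2\ge\langle R_k,R_{k+1}\rangle=(1-t_k)\rho_k^2+t_k^2\langle R_k,V_k\rangle .$$

Therefore $t_k\lesssim h(X_k)^{-2}$. As $\|V_k\|_F\lesssim h(X_k)^2$, we obtain

$$\sigma_{k+1}-\sigma_k\le t_k\rho_k+t_k^2\|V_k\|_F\lesssim h(X_k)^{-2}\le h_0(\sigma_k)^{-2},$$

where the last inequality comes from (2.2). Since $h_0$ is decreasing, $\int_{\sigma_k}^{\sigma_{k+1}}h_0^2\,ds\lesssim1$.

If $\sigma_k\le\eta$ for all $k$, the tolerance is never reached. Otherwise, the first $k$ with $\sigma_k>\eta$ satisfies

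$$\nu(X_0)\ge k\gtrsim\int_0^\eta h_0^2\,ds\ge\eta J(X_0).$$

The last assertion follows from Theorem 2.5. □

To approach a trap we use the low gain feedback of Zhou, Duan and Lin [16].

**LEMMA 3.4.** *Let $X_*$ be a trap of order $m$. For small $\delta>0$ there are matrices $X_\delta\in\Omega$ of margin $\delta$ such that $X_\delta\to X_*$ as $\delta\to0$ and $J(X_\delta)\gtrsim\varphi_m(\delta)$.*

*Proof.* Let the columns of $U\in\mathbb R^{n\times m}$ be a basis of the root subspace of $A_*^T$ for the eigenvalue zero. Then $U^TA_*=KU^T$, where $K$ is similar to a nilpotent Jordan block. Put $\hat B=U^TB$. By (3.1), $(K,\hat B)$ is controllable and $K^{m-1}\hat B\ne0$. Define

$$Q=\int_0^\infty e^{-\delta t}e^{-tK}\hat B\hat B^Te^{-tK^T}dt,\qquad X_\delta=X_*+UQ^{-1}U^T .$$

For each unit vector $x$, the function $\|\hat B^Te^{-tK^T}x\|^2$ is a nonzero polynomial in $t$. So $x^TQx$ increases to infinity as $\delta$ decreases to zero, and by compactness it does so uniformly in $x$. Thus $X_\delta\to X_*$.

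From $KQ+QK^T+\delta Q=\hat B\hat B^T$ we get

$$K_\delta:=K-\hat B\hat B^TQ^{-1}=-Q(K^T+\delta I)Q^{-1}.$$

We have $U^TA_{X_\delta}=K_\delta U^T$, and $A_{X_\delta}$ agrees with $A_*$ on $\ker U^T$. Hence the eigenvalues of $A_{X_\delta}$ are $-\delta$ and the stable eigenvalues of $A_*$. Moreover,

$$U^TG_{X_\delta}(\omega)=(i\omega+\delta)^{-m}\operatorname{adj}(i\omega I-K_\delta)\hat B .$$

As $(\omega,\delta)\to0$, the matrix $\operatorname{adj}(i\omega I-K_\delta)\hat B$ tends to $K^{m-1}\hat B\neq0$. So there is a $c_0\in(0,1)$ with $\mu(X_\delta,\omega)\lesssim(\delta^2+\omega^2)^m$ for $|\omega|,\delta\le c_0$.

For $\delta^{2m}\le s\le c_0^{2m}$, integration over $|\omega|\le s^{1/(2m)}$ gives $h(X_\delta,s)\gtrsim s^{-1+1/(2m)}$. Squaring and integrating over this range of $s$ completes the proof. □

It remains to find traps. This is a pole placement problem in which the feedback must have the form $DX$ with $X$ symmetric. We call a matrix *cyclic nilpotent* if it is similar to a single nilpotent Jordan block.

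**LEMMA 3.5.** *Let $(A,D)$ be controllable, and suppose that $AD$ is not symmetric. Then $A_X$ is cyclic nilpotent for some symmetric $X$. If $D$ is singular and $(A,D)$ is not exceptional, then $X$ can be chosen so that a null vector $v$ of $A_X^T$ satisfies $v\notin\operatorname{Im}D$ and $Av\notin\operatorname{Im}D$.*

*Proof.* After an orthogonal change of basis, $B=\binom{B_1}{0}$ with $B_1$ nonsingular of order $p$. Let $S=\operatorname{diag}(B_1^{-1},I)$, and denote the blocks of $SAS^{-1}$ by $A_{ij}$. Since $SDS^T=\operatorname{diag}(I_p,0)$, the matrices $SA_XS^{-1}$ are exactly those whose second block row is $(A_{21}\ A_{22})$ and whose $(1,1)$ block differs from $A_{11}$ by a symmetric matrix. The pair $(A_{22},A_{21})$ is controllable. For $F\in\mathbb R^{p\times(n-p)}$ put

$$K_F=A_{22}-A_{21}F,\qquad\Sigma_F=(A_{11}+FA_{21})-(A_{11}+FA_{21})^T .$$

We first choose $F$ so that $K_F$ is cyclic nilpotent if $p<n$, and $\Sigma_F\ne0$ if $p\ge2$. If $p=n$, then $F$ is empty, and $\Sigma_F\ne0$ because $AD$ is not symmetric. If $p=1$, we use single-input pole placement, and then $F\ne0$ unless $(A,D)$ is exceptional.

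Let $2\le p<n$, and take orthonormal $z_1,z_2\in\mathbb R^p$ with $a=A_{21}z_2\ne0$. By Heymann's lemma [8], some $F$ makes $(K_F,a)$ controllable. Single-input pole placement then gives an $F_0$ for which $K=K_{F_0}$ is nilpotent and $(K,a)$ is controllable. In particular, $A_{21}z_1=\phi(K)a$ for a real polynomial $\phi$.

Fix a vector $g$. For small $\theta$ the pair $(K-\theta A_{21}z_1g^T,a)$ is controllable. So there is a unique vector $f(\theta)$, smooth in $\theta$ and with $f(0)=0$, for which

$$F(\theta)=F_0+\theta z_1g^T+z_2f(\theta)^T$$

makes $K_{F(\theta)}$ nilpotent. This matrix is cyclic, with cyclic vector $a$. Differentiating $\operatorname{tr}K_{F(\theta)}^{j+1}=0$ at $\theta=0$ gives

$$\big(g^T\phi(K)+f'(0)^T\big)K^ja=0\qquad(j\ge0),$$

so $f'(0)^T=-g^T\phi(K)$. Therefore

$$\frac d{d\theta}\,z_1^T\Sigma_{F(\theta)}z_2\,\Big|_{\theta=0}=g^Ta-f'(0)^T\phi(K)a=g^T\big(I+\phi(K)^2\big)a .$$

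The only eigenvalue of $I+\phi(K)^2$ is $1+\phi(0)^2>0$, so we can choose $g$ to make this derivative nonzero. For small $\theta\ne0$, the matrix $F=F(\theta)$ then satisfies both $\Sigma_F\ne0$ and $F\ne0$.

Next, for an orthonormal basis $y_1,\dots,y_p$ of $\mathbb R^p$, put

$$L=\sum_{i>j}(y_i^T\Sigma_Fy_j)\,y_iy_j^T,\qquad T=\begin{pmatrix}I&F\\0&I\end{pmatrix}.$$

Since $L-L^T=\Sigma_F$, the nilpotent matrix

$$T^{-1}\begin{pmatrix}L&0\\A_{21}&K_F\end{pmatrix}T=\begin{pmatrix}L-FA_{21}&*\\A_{21}&A_{22}\end{pmatrix}$$

equals $SA_XS^{-1}$ for a symmetric $X$. Its kernel is one-dimensional provided that

$$y_{j+1}^T\Sigma_Fy_j\ne0\quad(1\le j<p),\qquad A_{21}y_p\notin\operatorname{Im}K_F\quad(\text{if }p<n). \tag{3.3}$$

A null vector of $A_X^T$ is $v=S^T\binom{y_1}{F^Ty_1}$. With $\Gamma=B_1^{-1}B_1^{-T}>0$, the conditions $v,Av\notin\operatorname{Im}D$ read

$$F^Ty_1\ne0,\qquad(A_{21}\Gamma+A_{22}F^T)y_1\ne0. \tag{3.4}$$

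Each condition in (3.3) holds for some basis, by the choice of $F$ and the controllability of $(K_F,A_{21})$. Under the additional hypotheses of the lemma, the same is true of (3.4). Indeed, $F\ne0$. If $A_{21}\Gamma+A_{22}F^T$ vanished, then $K_F=A_{22}(I+F^T\Gamma^{-1}F)$, so $A_{22}$ would be singular. We would also have $\operatorname{Im}A_{21}\subset\operatorname{Im}A_{22}$, which contradicts controllability.

All these conditions are unaffected by changing the sign of a basis vector. Each therefore fails only on a proper analytic subset of the connected manifold $SO(p)$, and they can be satisfied together. □

**LEMMA 3.6.** *Let $D$ be singular, and suppose that $(A,D)$ is not exceptional. Then there is a trap with $\|R_*\|_F\ge2$. Its order can be taken to be $1$ if $AD$ is symmetric, and $r$ otherwise.*

*Proof.* We first find a marginal $X$ with the required Jordan structure and with $v,Av\notin\operatorname{Im}D$, where $A_X^Tv=0$ and $\|v\|=1$. If $r=n$, then $AD$ is not symmetric, and Lemma 3.5 provides such an $X$.

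Let $r<n$, and use (2.5). If $AD$ is not symmetric, apply the first assertion of Lemma 3.5 to $(A_1,D_1)$ to obtain $X^{(1)}$. If $AD$ is symmetric, take $X^{(1)}=D_1^{-1}A_1+\operatorname{diag}(0,1,\dots,1)$. In that case $A_1-D_1X^{(1)}$ has a simple zero eigenvalue, and its other eigenvalues are negative.

In either case let $v_1$ be a left null vector of $A_1-D_1X^{(1)}$. Then $v$ is a multiple of $\binom{v_1}{v_2}$, where

$$v_2^T=-v_1^T(A_3-D_1X^{(3)})A_2^{-1}.$$

Controllability gives $D_1v_1\ne0$, so we can choose $X^{(3)}$ with $v_2\ne0$. Then also $A_2v_2\ne0$, and hence $v,Av\notin\operatorname{Im}D$.

Now let $a$ and $b$ be the orthogonal projections of $v$ and $Av$ onto $\ker D$. Both are nonzero, and $b$ is also the projection of $A_Xv$. For $X_*=X-\alpha(ab^T+ba^T)$ we have $A_{X_*}=A_X$, and (1.2) gives

$$v^T\mathcal R(X_*)v=v^T\mathcal R(X)v+2\alpha\big(\|a\|^2\|b\|^2+(a^Tb)^2\big).$$

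This is at least $2$ for large $\alpha$. □

Our main result now follows.

**THEOREM 3.7.** *Suppose that $D$ is singular and $(A,D)$ is not exceptional. There is a $\beta_0$ such that, for every $\beta\ge\beta_0$ and $\epsilon\in(0,1]$, the exact line search method satisfies*

$$\bar\nu(\delta)\asymp\begin{cases}\delta^{2-2r}&\text{if }AD\text{ is not symmetric},\\ \log(1/\delta)&\text{if }AD\text{ is symmetric},\end{cases}$$

*as $\delta\to0$. The lower bounds hold for every monotone rule. The upper bounds hold for all $\beta$, and also when $D$ is nonsingular or $(A,D)$ is exceptional.*

*Proof.* The upper bounds follow from Theorem 2.5 and Lemma 2.6. For the lower bounds, take the trap of Lemma 3.6, put $\beta_0=\|R_*\|_F+1$, and apply Theorem 3.3 to the matrices $X_\delta$ of Lemma 3.4. □

*Remark* 3.1. The slowdown occurs even when $C$ and $X_0$ are positive definite. Take

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad D=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad C=I,\quad X_*=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

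Then $A_*=A$, $v=(0,1)^T$ and $R_*=\begin{pmatrix}-1&-1\\-1&1\end{pmatrix}$, so $X_*$ is a trap of order two. Lemma 3.4 gives

$$X_\delta=X_*+\begin{pmatrix}\delta^3&\delta^2-\delta^3\\ \delta^2-\delta^3&2\delta-2\delta^2+\delta^3\end{pmatrix}>0 .$$

From $X_0=X_\delta$, the exact line search method needs $\Theta(\delta^{-2})$ steps merely to reduce $\rho_k$ from about $2$ to $1$.

*Remark* 3.2. When $D$ is nonsingular or $(A,D)$ is exceptional, Theorem 3.3 and Lemma 3.4 still apply to any trap that exists. We have not determined the worst-case order for every equation in these two classes.

## 4. Giving up monotonicity.

For comparison, we first bound the number of steps taken without a line search.

**THEOREM 4.1.** *For Newton's method and every $\beta$, $\bar\nu(\delta)\lesssim\log(1/\delta)$.*

*Proof.* Put $E_k=X_k-X_+$ and $b_k=\operatorname{tr}(DE_k)$. By Lemmas 2.3 and 2.6, $\|E_1\|\lesssim\delta^{1-2r}$. For $k\ge1$, Theorem 1.2(a) gives $0\le-N_k\le E_k\le E_1$. Since $R_{k+1}=V_k$,

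$$\rho_{k+1}\le\operatorname{tr}(DN_k^2)\le\|E_1\|\,b_k .$$

It therefore suffices to show that $b_k\lesssim b_k-b_{k+1}$ for $k\ge1$.

Fix $k\ge1$, so that $R_k=V_{k-1}\ge0$. Let $\chi_k$ and $\chi_+$ be the characteristic polynomials of $A_{X_k}$ and $A_{X_+}$, and put $\Psi=I+B^TE_kG_{X_+}$. Then

$$G_{X_+}=G_{X_k}\Psi,\qquad\Psi^*\Psi=I+G_{X_+}^*R_kG_{X_+},\qquad\det\Psi=\frac{\chi_k(i\omega)}{\chi_+(i\omega)},$$

where the second identity is (2.1). Write $|\det\Psi|^2=1+g(\omega)$, so that $g\ge0$. We have $G_{X_k}^*R_kG_{X_k}=I-(\Psi\Psi^*)^{-1}$. The eigenvalues of $(\Psi\Psi^*)^{-1}$ lie in $(0,1]$ and have product $1/(1+g)$. By Plancherel's theorem,

$$b_k-b_{k+1}=\frac1{2\pi}\int\operatorname{tr}(G_{X_k}^*R_kG_{X_k})\,d\omega\ge\frac1{2\pi}\int\frac g{1+g}\,d\omega .$$

On the other hand, applying $\int\log(1+a^2/\omega^2)\,d\omega=2\pi|a|$ to the real part of each root of $\chi_k$ and $\chi_+$ gives the Bode formula

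$$b_k=\operatorname{tr}(A_{X_+}-A_{X_k})=\frac1{2\pi}\int\log(1+g)\,d\omega .$$

To compare the two integrals, write $g=f/|\chi_+(i\omega)|^2$. Here $f$ is a real polynomial of degree at most $2n-2$, and $|\chi_+(i\omega)|^2\asymp(1+\omega^2)^n$. Let $\Lambda$ be the measure of $\{g>1\}$, and let $T=\max\{1,\Lambda\}$. Then $0\le f\lesssim T^{2n}$ on a subset of $[-T,T]$ of measure at least $T$.

By the Remez inequality [4], a polynomial of given degree that is bounded by $1$ on half of $[-1,1]$, in measure, has coefficients bounded in terms of the degree. Hence $f(\omega)\lesssim T^2(T^2+\omega^2)^{n-1}$ for all $\omega$. If $\Lambda\le1$, it follows that $g\lesssim1$, and so $\log(1+g)\lesssim g/(1+g)$. If $\Lambda>1$, then $g(T\xi)\lesssim(1+\xi^2)^{n-1}\xi^{-2n}$, and therefore

$$\int\log(1+g)\,d\omega\lesssim T=\Lambda\le2\int\frac g{1+g}\,d\omega .$$

In both cases $b_k\lesssim b_k-b_{k+1}$. □

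A full Newton step avoids the slowdown, but it leaves the residual uncontrolled. The following algorithm keeps the residual under control and still avoids it.

**ALGORITHM 4.2.** Exact line search with a lower limit

1. *Take $X_0\in\Omega$, a number $\gamma>0$, and an integer $m\ge r$ (for instance, $m=n$).*
2. *For $k=0,1,\dots$:*
   - *Compute $N_k$ and $V_k$.*
   - *If $k<m$, put $\ell_k=\min\{1,(\gamma\rho_k/\|V_k\|_F)^{1/2}\}$, with $\ell_k=1$ when $V_k=0$. If $k\ge m$, put $\ell_k=0$.*
   - *Choose $t_k$ to minimize $\|\mathcal R(X_k+tN_k)\|_F$ over $[\ell_k,2]$, and set $X_{k+1}=X_k+t_kN_k$.*

The numbers $\rho_k$ and $\|V_k\|_F$ are already computed in the exact line search, so the extra work is negligible.

**THEOREM 4.3.** *For Algorithm 4.2, $\rho_k\le(1+\gamma)^m\rho_0$ for all $k$. For every $\beta$,*

$$\sup_{X_0\in\Omega_\beta}\nu(X_0)<\infty .$$

*Proof.* For $k<m$, trying $t=\ell_k$ in (1.3) gives $\rho_{k+1}\le(1-\ell_k+\gamma)\rho_k$. For $k\ge m$ the steps are monotone. This proves the first assertion. All iterates from $\Omega_\beta$ thus lie in the bounded set $\Omega_{\beta'}$, where $\beta'=(1+\gamma)^m\beta$. By Theorem 2.5 and Lemma 2.6, it suffices to show that $\delta(X_m)$ has a positive lower bound.

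Suppose that it does not. Then there is a sequence of runs along which $X_k\to X_k^*$ for $0\le k\le m$ and $t_k\to t_k^*$ for $k<m$, with $X_m^*$ marginal. Each $X_k^*$ is either stabilizing or marginal. If $X_k^*\in\Omega$ for some $k<m$, then $X_{k+1}^*=X_k^*+t_k^*N(X_k^*)\in\Omega$ by Lemma 2.1. Hence all of $X_0^*,\dots,X_m^*$ are marginal.

Fix $k<m$. By Lemma 3.1, $\mathcal R(X_k^*)\ne0$, and by Lemma 3.2, $\|N_k\|\to\infty$ along the sequence of runs. Since $\|V_k\|_F\lesssim\|N_k\|^2$,

$$\|X_{k+1}-X_k\|\ge\ell_k\|N_k\|\gtrsim\min\{\|N_k\|,(\gamma\rho_k)^{1/2}\}.$$

The right side stays away from zero. Therefore $X_{k+1}^*=X_k^*+\alpha M$, where $\alpha>0$ and $M$ is a limit point of $N_k/\|N_k\|$. Lemma 3.2(b) now gives $\iota(X_{k+1}^*)\le\iota(X_k^*)-1$. It follows that $\iota(X_m^*)\le r-m\le0$, which is impossible for a marginal matrix. □

*Remark* 4.1. The bound in Theorem 4.3 depends on the equation and on $\beta,\epsilon,\gamma,m$, and the proof does not make it explicit. However, $\gamma$ may be as small as we like. Under the hypotheses of Theorem 3.7, with $AD$ not symmetric, forbidding any increase of the residual costs order $\delta^{2-2r}$ steps in the worst case. Allowing a total increase of one percent removes the dependence on $\delta$.
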